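\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\wrap}{\operatorname{wrap}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf Circular formation control of constant-speed UAVs from arbitrary phases: a sharp sampling threshold at small gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-wing UAVs with constant speeds can set their relative phases on a circle by changing the radii that they track. Garcia de Marina, Sun, Bronz and Hattenberger proved local stability of this scheme on trees, assuming instantaneous tracking. We remove that assumption and treat all initial phases, for radius commands that are small and are updated synchronously with period $h$. We find an explicit threshold $h^*$. For $h>h^*$, their law converges exponentially on every tree when the aircraft start in a given compact subset of the basin of the path follower. The gain bound depends on the network only through its maximum degree. For $h<h^*$ this fails on an open set, already for two aircraft. Saturating and weighting the phase errors extends the convergence result to every fixed connected undirected graph. With another path follower and a long enough period, the formation is reached from every initial position and heading, under any turn limit that exceeds the curvature of the circle.
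\end{abstract}

\section{INTRODUCTION}
A team of Unmanned Aerial Vehicles (UAVs) that patrols or samples an area often has to fly a common circuit with prescribed separations. For fixed-wing aircraft, the speed is set by the aerodynamics and only the steering is available. This excludes coordination methods that use the speed as an input, such as \cite{elh13,yao23}. Steering laws for unit-speed vehicles were designed in \cite{sep07} for all-to-all communication, and in \cite{sep08} for general graphs with the help of auxiliary consensus variables.

Garcia de Marina, Sun, Bronz and Hattenberger \cite{src} proposed a simple alternative in which only positions are exchanged. Each aircraft follows a circle with the guidance law of \cite{kap18}, and it enlarges that circle when it is ahead of its neighbors. Their main theorem gives local exponential stability on trees, under the assumption that an aircraft is always exactly on its commanded circle. They conjectured that the region of attraction is the whole disc in which the team is confined, and they left open the analysis of the full dynamics.

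The closest subsequent work is by Vela Calcerrada \emph{et al.} \cite{vela}. They add a feedforward term to the guidance law, give a Lyapunov analysis on an explicit region of attraction, and treat ellipses and unequal speeds. Their graphs are acyclic, their analysis imposes branch conditions on the wrapped phases, and they note that cycles leave only local results. Global convergence is delicate even when the phase velocities are direct inputs. Sarlette and Sepulchre \cite{sar09} reshape the coupling so that synchronization is the only stable equilibrium on any connected graph, but other equilibria remain. Mariano \emph{et al.} \cite{mar23} obtain global convergence on trees by attaching a logic state to each edge.

In this paper we analyze the full unicycle dynamics when the commanded radius is computed every $h$ units of time and held in between. This is a natural implementation: in the flights of \cite{src}, positions were exchanged at $2$ Hz. We assume a fixed undirected graph and synchronous sampling without delay. The results are as follows; the first four need sufficiently small radius commands.

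First, there is an explicit $h^*$ such that for $h>h^*$ the law of \cite{src} converges exponentially on every tree from \emph{every} phase configuration (Theorem \ref{th:main}). The aircraft may start in any prescribed compact subset of the basin of the guidance law. Second, the threshold is sharp, since for $h<h^*$ two aircraft can be trapped half a lap away from their formation (Theorem \ref{th:trap}). Third, a memoryless modification of the coupling gives the same convergence on \emph{every connected graph} (Theorem \ref{th:main}). Fourth, for long periods, other guidance laws give convergence from every initial state under a turn limit (Theorem \ref{th:global}), or from all phases near any smooth simple closed path in a known steady wind slower than the aircraft (Theorem \ref{th:wind}). Fifth, for continuously updated commands we find the exact range of gains for which the local theorem of \cite{src} holds without its assumption (Proposition \ref{pr:cont}).

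We borrow several ideas. Global stabilization by sampled discontinuous feedback is due to Clarke \emph{et al.} \cite{clss}, and the role of semiconcave Lyapunov functions to Rifford \cite{rif02}. We sum a dissipation inequality over the vehicles as in Arcak \cite{arc07}, and we use a gradient inequality of Polyak's type \cite{pol63}. A linear zone of width of order $\pi/n$ in the coupling appears in \cite{sar09}. A sufficient lower bound on the communication period, for formations in Euclidean space, is given in \cite{epp26}.

Section \ref{sec:pre} introduces the model and the guidance law. Section \ref{sec:cf} proves the main theorem and its sharpness. Section \ref{sec:imp} deals with turn limits and wind.

\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}
The $n\ge2$ aircraft are the vertices of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with maximum degree $D$. We orient the edges arbitrarily and let $B$ be the incidence matrix, so that $(B^Ty)_l=y_i-y_j$ for the edge $l=(i,j)$. The eigenvalues of $BB^T$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2D$.

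We write $\wrap(s)$ for the representative of $s$ modulo $2\pi$ in $(-\pi,\pi]$, taken componentwise, and $\sat_\eta(s)=\max\{-\eta,\min\{\eta,s\}\}$. The Euclidean norm is $|\cdot|$. For a sequence, $\|y\|^2=\sum_{0\le k<N}y_k^2$. The letter $c$ denotes positive constants that may change from line to line and never depend on $N$.

\subsection{Fixed-wing aircraft's model}
An aircraft has state $q=(p,\psi)\in X=\R^2\times\mathbb S^1$ and obeys
\begin{equation}
\dot p=m(\psi)=(\cos\psi,\sin\psi)^T,\qquad \dot\psi=u.
\label{eq:model}
\end{equation}
Let $(\rho,\theta)$ be the polar coordinates of $p$, with $\theta=0$ at $p=0$, and let $\alpha=\theta+\pi/2-\psi$. For $\rho>0$,
\[
\dot\rho=\sin\alpha,\qquad \dot\theta=\frac{\cos\alpha}{\rho},\qquad \dot\alpha=\dot\theta-u.
\]
The target orbit $\Gamma=\{\rho=r,\ \alpha=0\}$ is the circle of radius $r$, flown counterclockwise with angular velocity $\omega=1/r$.

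\subsection{Trajectory tracking}
Let $r+v$ be the commanded radius. The guidance vector field of \cite{kap18,src} has direction
\[
\chi=\theta+\pi/2+\zeta,\qquad \zeta=\arctan\big(k_e(\rho^2-(r+v)^2)\big).
\]
Written with angles and for our orientation, the steering law that follows this field is
\begin{equation}
u=\nabla_p\chi\cdot\dot p-k_d\sin(\psi-\chi),\qquad k_e,k_d>0.
\label{eq:gvf}
\end{equation}
It gives $\dot\alpha=-(\partial_\rho\zeta)\sin\alpha-k_d\sin(\alpha+\zeta)$. With $x=\rho-r$, $a=2k_er$ and $b=k_d$, the linearization at $\Gamma$ is
\begin{equation}
\ddot x+(a+b)\dot x+abx=abv,\qquad \dot\theta=\omega-x/r^2.
\label{eq:lin}
\end{equation}

Let $\Omega$ be the basin of attraction of $\Gamma$ for $v=0$. The heading error $\delta=\psi-\chi$ satisfies $\dot\delta=-k_d\sin\delta$, and $\dot\rho=-\sin(\delta+\zeta)$. Hence $\Omega$ consists of the states with $\delta\ne\pi$ whose trajectory avoids the center, where (\ref{eq:gvf}) is undefined. It contains every state with $p\neq0$ and $|\delta|<\arctan(k_er^2)$, since then $\dot\rho>0$ near the center.

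Most of our arguments apply to other guidance laws. A \emph{tracker} is a smooth system $\dot q=f(q,v)$, defined for $q$ in an open subset of $X$ and for small $|v|$, that has for $v=0$ a periodic orbit $\Gamma$ with nontrivial Floquet multipliers in the open unit disc. We denote its period by $2\pi/\omega$, its basin by $\Omega$, and the distance from $q$ to $\Gamma$ by $d$. A tracker comes with a phase $\theta:X\to\mathbb S^1$ that is smooth near $\Gamma$ and satisfies $\dot\theta=\omega$ on $\Gamma$.

Fix $h>0$, put $t_k=kh$ and $d_k=d(t_k)$, and hold $v=v_k$ on $[t_k,t_{k+1})$. The phase gained since the last sample is
\[
\Delta(t)=\wrap\big(\theta(t)-\theta(t_k)-\omega(t-t_k)\big)
\]
for $t\in(t_k,t_{k+1}]$, and we put $\Delta_k=\Delta(t_{k+1})$.

\begin{lemma}
\label{lem:iss}
For every tracker and every $h>0$, if $d_0$ and $\sup_k|v_k|$ are small enough, then the solution exists for all $t\geq0$, and
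\begin{gather}
\sup_k d_k\le c\big(d_0+\sup_k|v_k|\big),\quad \|d\|\le c(d_0+\|v\|),\label{eq:iss}\\
d(t)+|\Delta(t)|\le c(d_k+|v_k|),\quad t\in(t_k,t_{k+1}].\label{eq:inter}
\end{gather}
\end{lemma}
\begin{proof}
Gronwall's inequality gives (\ref{eq:inter}), by comparison with the solution on $\Gamma$ through a point nearest to $q(t_k)$. Choose $J$ such that the unforced flow at least halves small distances to $\Gamma$ in time $Jh$. Gronwall's inequality also gives $d_{k+J}\le d_k/2+c\sum_{j=k}^{k+J-1}|v_j|$. Iterating this bound keeps the solution near $\Gamma$ and, together with (\ref{eq:inter}), yields (\ref{eq:iss}).
\end{proof}

\section{Circular formation control}
\label{sec:cf}

\subsection{Problem definition}
From now on, quantities of the team are stacked in vectors. A formation is given by phases $\theta^*\in(\mathbb S^1)^n$, up to a common rotation, and the formation error is
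\[
e=\wrap\big(B^T(\theta-\theta^*)\big).
\]
On a tree, every choice of inter-vehicle angles arises in this way. We seek $M,\beta>0$ such that
\begin{equation}
|e(t)|+|d(t)|\le M\exp(-\beta t)\big(|e(0)|+|d(0)|\big)
\label{eq:goal}
\end{equation}
for all $t\ge0$, with no restriction on $e(0)$. As in \cite{src}, the aircraft fly at different altitudes, so collisions are not considered.

\subsection{Controller design and stability}
We use the commands
\begin{equation}
v(t_k)=k_rB\,\sigma(e(t_k)),\qquad \sigma(e)_l=w_l\sat_\eta(e_l),
\label{eq:law}
\end{equation}
with $k_r>0$, $\eta\in(0,\pi]$ and $w_l\in(0,1]$. Each aircraft needs only the errors on its own edges, and $|v_i|\le k_r\eta D$. We consider two designs.
\begin{itemize}
\item[(A)] $\mathcal G$ is a tree and all $w_l=1$. For $\eta=\pi$, this is the law $v=k_rBe$ of \cite{src}.
\item[(B)] $\mathcal G$ is any connected graph, $\eta\le\pi/(n-1)$, and no sum $\sum_{l\in\mathcal F}\pm w_l$ over a nonempty $\mathcal F\subseteq\mathcal E$ vanishes.
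\end{itemize}
Almost all weights satisfy (B). For an explicit choice, number all pairs of aircraft by $l=1,2,\dots$ and take $w_l=(1+2^{-l})/2$. This works because a nonempty signed sum of distinct $2^{-l}$ is never an integer, and it requires no knowledge of the graph.

The main result needs four lemmas. The first says that the commands dominate the error on the whole torus.

\begin{lemma}
\label{lem:dom}
Under (A) or (B), there is $\kappa>0$ such that $|B\sigma(e)|\ge\kappa|e|$ for all $\theta\in(\mathbb S^1)^n$. Under (A), one can take $\kappa=\eta\sqrt{\lambda_2}/\pi$.
\end{lemma}
\begin{proof}
We have $|\sat_\eta(e_l)|\ge\eta|e_l|/\pi$. On a tree, the least eigenvalue of $B^TB$ is $\lambda_2$, which settles (A). For (B), let $\mathcal S$ be the set of edges with $|e_l|<\eta$.

Suppose that $(\mathcal V,\mathcal S)$ is disconnected, and let $\mathcal U$ be one of its components. The set $\mathcal F$ of edges of $\mathcal G$ with exactly one end in $\mathcal U$ is nonempty, and all its edges are saturated. Therefore
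\[
\sum_{i\in\mathcal U}(B\sigma(e))_i=\eta\sum_{l\in\mathcal F}\pm w_l .
\]
If $w_*>0$ is the least modulus of a nonempty signed sum of weights, then $|B\sigma(e)|\ge\eta w_*/\sqrt n$. The claim follows because $|e|\le\pi\sqrt{|\mathcal E|}$.

Suppose that $(\mathcal V,\mathcal S)$ is connected. Lift $\theta-\theta^*$ to $y\in\R^n$ so that $(B^Ty)_l=e_l$ on a spanning tree of $(\mathcal V,\mathcal S)$. Then $|y_i-y_j|<(n-1)\eta\le\pi$ for all $i,j$, so $e=B^Ty$ on every edge. After subtracting the mean from $y$, we have $|y|\le|e|/\sqrt{\lambda_2}$ and
\[
|y|\,|B\sigma(e)|\ge e^T\sigma(e)\ge(\min_lw_l)\,\eta|e|^2/\pi ,
\]
which gives the claim.
\end{proof}

Next we compute how held commands move the phase in (\ref{eq:lin}). For the lag $\dot y=-a(y-v)$, the integral of $y$ over one period is $hv_k-(y(t_{k+1})-y(t_k))/a$. The transfer function from $v_k$ to this integral is thus
\[
H_a(z)=h-\frac{(z-1)(1-\exp(-ah))}{a(z-\exp(-ah))}.
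\]
By partial fractions, the transfer function from $v_k$ to $\Delta_k$ in (\ref{eq:lin}) is $-H(z)/r^2$, where
\[
H(z)=\frac{bH_a(z)-aH_b(z)}{b-a}.
\]
For $a=b$, such quotients are understood as limits. Note that $H(1)=h$. With $T_a=\tanh(ah/2)$ and $T_b=\tanh(bh/2)$, put
\begin{equation}
\Phi(h)=H(-1)=h-\frac{2}{b-a}\Big(\frac ba T_a-\frac ab T_b\Big).
\label{eq:Phi}
\end{equation}

\begin{lemma}
\label{lem:H}
The function $\Phi$ has exactly one positive zero $h^*$, and
\begin{equation}
\pi<h^*\sqrt{2rk_ek_d}<\sqrt{12}.
\label{eq:hstar}
\end{equation}
If $h<h^*$, then $H(-1)<0$. If $h>h^*$, then $\re H(z)>0$ for all $|z|=1$.
\end{lemma}
\begin{proof}
By symmetry, let $a\le b$. If $a<b$, then $\Phi'=(bT_a^2-aT_b^2)/(b-a)$. The ratio $T_a/T_b$ increases strictly from $a/b$ to $1$, since its logarithmic derivative is $a/\sinh(ah)-b/\sinh(bh)>0$. If $a=b$, then $\Phi'=T_a(1-T_a^2)(\sinh(ah)-2ah)/2$. In both cases $\Phi'$ changes sign once, from negative to positive. Since $\Phi(0)=0$ and $\Phi\to\infty$, there is a unique positive zero $h^*$, and $\Phi$ has the sign of $h-h^*$.

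Let $\nu_j=j\pi/h$, and let sums run over odd $j\geq1$. The expansions $T_a=(4a/h)\sum(a^2+\nu_j^2)^{-1}$ and $h=(8/h)\sum\nu_j^{-2}$ give
\begin{gather*}
\Phi(h)=\frac{8ab}{h}\sum\frac{ab-\nu_j^2}{\nu_j^4}\,\gamma_j,\\
\gamma_j=\big(a^2+b^2+\nu_j^2+a^2b^2/\nu_j^2\big)^{-1}.
\end{gather*}
Thus $\Phi<0$ if $abh^2\le\pi^2$. If $abh^2=12$, then
\[
\sum\frac{ab-\nu_j^2}{\nu_j^4}=\frac{abh^4}{96}-\frac{h^2}{8}=0,
\]
and only the first term is positive. Moreover, $\gamma_1>\gamma_j$ for $j\ge3$, because $\nu_1\nu_j>ab$. Hence $\Phi>0$ there, which proves (\ref{eq:hstar}).

For the last claim, let $a<b$ and $abh^2>\pi^2$. Take $z\ne1$ on the unit circle and put $s=\cot^2(\frac12\arg z)$. Then
\[
\re H(z)=h-\frac{P_a}{1+sT_a^2}+\frac{P_b}{1+sT_b^2},
\]
where $P_a=\frac{2bT_a}{a(b-a)}$ and $P_b=\frac{2aT_b}{b(b-a)}$. Clearing denominators,
\begin{multline}
(1+sT_a^2)(1+sT_b^2)\re H(z)=(1+sT_b^2)\Phi(h)\\
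+sh(T_a^2-Q)+s^2hT_a^2T_b^2 .
\label{eq:quad}
\end{multline}
Here, with $\tilde a=ah/2$ and $\tilde b=bh/2$,
\[
Q=\frac{\tilde a\,T_b(T_b^2-T_a^2)}{\tilde b\,(\tilde b-\tilde a)}
\le\frac{2\tilde a}{\tilde b}\min\Big\{1-T_a^2,\frac1{\tilde b}\Big\},
\]
by the concavity of $\tanh$. If $T_a^2\ge2/3$, then $Q\le2(1-T_a^2)\le T_a^2$. Otherwise, $\tanh 1.2>0.83$ shows that $\tilde a<1.2$ and, by concavity, that $T_a\ge2\tilde a/3$. Since $\tilde a\tilde b>\pi^2/4$,
\[
T_a^2\tilde b^2\ge\pi^4/36>2.4>2\tilde a\ge Q\tilde b^2 .
\]
So $Q\le T_a^2$ in both cases, and (\ref{eq:quad}) gives $\re H(z)\ge\Phi(h)/(1+sT_a^2)$. This inequality extends to $a=b$ by continuity. Its right side is positive for $h>h^*$, and $H(1)=h>0$.
\end{proof}

For $h>h^*$, we can therefore define the positive number
\[
g^*=2r^2\min_{|z|=1}\re\frac1{H(z)}.
\]
Given $h,g>0$, we call a tracker \emph{$g$-dissipative} if there are $\epsilon,\mu,C>0$ such that
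\begin{equation}
\sum_{k<N}\Big(v_k\Delta_k+\frac g2\Delta_k^2+\mu v_k^2\Big)\le Cd_0^2
\label{eq:diss}
\end{equation}
for all $N$, whenever $d_0\le\epsilon$ and $\sup_k|v_k|\le\epsilon$. This property takes the place of instantaneous tracking. It does not ask the commands to vary slowly.

\begin{lemma}
\label{lem:diss}
If $h>h^*$ and $0<g<g^*$, then the tracker (\ref{eq:model}), (\ref{eq:gvf}) is $g$-dissipative.
\end{lemma}
\begin{proof}
Put $\xi=(x,\alpha)$, so that $|\xi|$ is comparable to $d$ near $\Gamma$. By rotational symmetry, one period acts as
\begin{equation}
\xi_{k+1}=F(\xi_k,v_k),\qquad \Delta_k=G(\xi_k,v_k),
\label{eq:FG}
\end{equation}
where $F$ and $G$ are smooth near the origin and vanish there. The linear part of (\ref{eq:FG}) is exponentially stable and has transfer function $-H/r^2$. Let $\Delta^0$ be its response, from zero state, to the input $v_0,\dots,v_{N-1},0,0,\dots$ On the unit circle,
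\[
-\frac{\re H}{r^2}+\frac{g|H|^2}{2r^4}\le-\frac{(g^*-g)|H|^2}{2r^4}\le-2\mu
\]
for some $\mu>0$. Parseval's identity gives $\|\Delta^0\|\le c\|v\|$ and
\begin{equation}
\sum_{k<N}v_k\Delta_k^0+\frac g2\|\Delta^0\|^2\le-2\mu\|v\|^2 .
\label{eq:pars}
\end{equation}
By (\ref{eq:iss}), the nonlinear terms in (\ref{eq:FG}) are at most $c\epsilon(d_k+|v_k|)$, with $c$ independent of $\epsilon$. The difference $\Delta-\Delta^0$ is the response of a stable linear system to these terms and to $\xi_0$. Using (\ref{eq:iss}) again, $\|\Delta-\Delta^0\|\le c(d_0+\epsilon\|v\|)$. Replacing $\Delta^0$ by $\Delta$ changes the left side of (\ref{eq:pars}) by at most
\[
c\|\Delta-\Delta^0\|\big(\|v\|+\|\Delta-\Delta^0\|\big).
\]
For small $\epsilon$, Young's inequality bounds this by $\mu\|v\|^2+Cd_0^2$.
\end{proof}

\begin{lemma}
\label{lem:K}
Consider a $g$-dissipative tracker and a compact set $K\subset\Omega$. There are $\bar v,\mu>0$ and $C>\mu$ with the following property. All solutions with $q(0)\in K$ and $\sup_k|v_k|\le\bar v$ exist for $t\geq0$, stay in a common compact set, satisfy (\ref{eq:inter}) with a common constant, and satisfy
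\begin{equation}
\sum_{k=N}^{N'}\Big(v_k\Delta_k+\frac g2\Delta_k^2+\mu(v_k^2+d_k^2)\Big)\le Cd_N^2
\label{eq:dissK}
\end{equation}
for all $0\le N\le N'$.
\end{lemma}
\begin{proof}
Take $\epsilon$ so small that both (\ref{eq:diss}) and Lemma \ref{lem:iss} apply. If $d_N\le\epsilon$ and $\bar v\le\epsilon$, we start the clock at $t_N$. Then (\ref{eq:dissK}) follows from (\ref{eq:diss}) and the bound on $\|d\|$, after decreasing $\mu$ and increasing $C$.

By (\ref{eq:iss}), there is $\epsilon_1\in(0,\epsilon]$ such that an initial distance and commands bounded by $\epsilon_1$ keep all $d_k\le\epsilon$. The orbit attracts $K$ uniformly, so there is $N_0$ with $d_{N_0}\le\epsilon_1/2$ for all unforced solutions from $K$. On $[0,t_{N_0}]$, these solutions fill a compact subset of the domain. If $\bar v\le\epsilon_1$ is small, Gronwall's inequality keeps the forced solutions near them and gives $d_{N_0}\le\epsilon_1$. Hence the solutions are global and uniformly bounded, and $d_k\le\epsilon$ for $k\ge N_0$.

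If $d_N>\epsilon$, then $N<N_0$. The sum in (\ref{eq:dissK}) then consists of at most $N_0$ bounded terms and a remainder that is at most $C\epsilon^2$. Increasing $C$ covers this case. In the same way, the left side of (\ref{eq:inter}) is bounded when $d_k>\epsilon$.
\end{proof}

\begin{theorem}
\label{th:main}
Consider aircraft (\ref{eq:model}) guided by (\ref{eq:gvf}), with any $r,k_e,k_d>0$. Fix $h>h^*$, $g\in(0,g^*)$ and a compact set $K\subset\Omega$. There is $\bar v>0$, independent of $n$ and $\mathcal G$, with the following property. If (\ref{eq:law}) satisfies (A) or (B), and
\begin{equation}
k_r\lambda_n\le g,\qquad k_r\eta D\le\bar v,
\label{eq:gain}
\end{equation}
then there are $M,\beta>0$ such that (\ref{eq:goal}) holds for every formation and every initial state in $K^n$. Under (A) with $\eta=\pi$, one can take $\beta=ck_r\lambda_2$, with $c>0$ independent of the tree and of $k_r$.

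The same conclusions hold for any tracker that is $g$-dissipative for the period $h$ in use.
\end{theorem}
\begin{proof}
Take $\bar v,\mu,C$ from Lemma \ref{lem:K}. By (\ref{eq:gain}), that lemma applies to every aircraft. Define
\[
W(s)=\int_0^s\sat_\eta(y)\,dy,\qquad V(e)=\sum_lw_lW(e_l).
\]
The function $W$ is even and increases with $|s|$, and $W'$ is $1$-Lipschitz. So, for all real $s$ and $y$,
\[
W(\wrap(s+y))\le W(s+y)\le W(s)+y\sat_\eta(s)+y^2/2 .
\]
In particular, crossing the discontinuity of the law can only lower $V$. Since $e(t_{k+1})=\wrap(e(t_k)+B^T\Delta_k)$, the values $V_k=V(e(t_k))$ satisfy
\begin{align*}
k_r(V_{k+1}-V_k)&\le v(t_k)^T\Delta_k+\frac{k_r}2|B^T\Delta_k|^2\\
&\le v(t_k)^T\Delta_k+\frac g2|\Delta_k|^2 .
\end{align*}
Put $E_k=|v(t_k)|^2+|d(t_k)|^2$. We sum over $N\le k\le N'$, apply (\ref{eq:dissK}) to each aircraft, use $V\ge0$ and let $N'\to\infty$. This gives
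\[
\mu\sum_{k\ge N}E_k\le k_rV_N+C|d(t_N)|^2 .
\]
By Lemma \ref{lem:dom}, $V_N\le|e(t_N)|^2/2\le|v(t_N)|^2/(2k_r^2\kappa^2)$. The tails $R_N=\sum_{k\ge N}E_k$ therefore satisfy
\[
R_N\le\Lambda E_N,\qquad \Lambda=\frac1\mu\Big(C+\frac1{2k_r\kappa^2}\Big)>1 .
\]
Hence $R_{N+1}=R_N-E_N\le(1-1/\Lambda)R_N$, and
\[
E_N\le R_N\le\Lambda\exp(-N/\Lambda)E_0 .
\]
At the sampling instants, $k_r\kappa|e|\le|v|\le k_r\sqrt{\lambda_n}|e|$. Thus (\ref{eq:goal}) holds at these instants with $\beta=1/(2h\Lambda)$, and (\ref{eq:inter}) extends it to all $t$.

Under (A) with $\eta=\pi$, we have $\kappa^2=\lambda_2$ and $k_r\lambda_2\le g$, so $\Lambda\le(Cg+\frac12)/(\mu k_r\lambda_2)$. Finally, the law (\ref{eq:gvf}) entered only through Lemma \ref{lem:diss}.
\end{proof}

\begin{remark}
Both conditions in (\ref{eq:gain}) hold if $k_rD\le\min\{g/2,\bar v/\pi\}$, so one gain serves all networks of a given maximum degree. The requirement $K\subset\Omega$ cannot be dropped. If the aircraft start in formation, as rotated copies of a state outside $\Omega$, then $v\equiv0$ and none of them approaches $\Gamma$. So the conjecture of \cite{src} needs a condition on the headings. For the sampled law with $h>h^*$ and small gain, it needs none on the phases.
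\end{remark}

\begin{remark}
Lemma \ref{lem:K} holds for arbitrary commands bounded by $\bar v$. The team thus stays in a bounded region even if messages are late or lost. By (\ref{eq:iss}) and (\ref{eq:inter}), its distance to $\Gamma$ remains small after the initial transient. Convergence to the formation is not claimed in that case.
\end{remark}

\subsection{Fast updates}
One might expect faster sampling to help. The next result shows that Theorem \ref{th:main} is false for every $h<h^*$, whenever $K$ is a neighborhood of $\Gamma$.

\begin{theorem}
\label{th:trap}
Consider two aircraft (\ref{eq:model}), (\ref{eq:gvf}) with $v(t_k)=k_rBe(t_k)$, and let $0<h<h^*$. For every sufficiently small $k_r>0$, there is a nonempty open set of initial states from which $|d(t)|=O(k_r)$ and $|e(t)|\ge\pi-O(k_r)$ for all $t\ge0$.
\end{theorem}
\begin{proof}
Write $e=y+\pi$ for small $y<0$, and $e=y-\pi$ for small $y>0$. Modulo rotations, the state is $Z=(\xi_1,\xi_2,y)$, where the subscripts now label the aircraft. With $F,G$ from (\ref{eq:FG}) and $v=k_r(\pi+y)$, define the smooth maps
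\begin{align*}
\mathcal T(Z)&=\big(F(\xi_1,v),\ F(\xi_2,-v),\\
&\qquad\quad y+G(\xi_1,v)-G(\xi_2,-v)\big),\\
S(Z)&=(\xi_2,\xi_1,-y).
\end{align*}
One period of the closed loop is $\mathcal T$ where $y<0$, and $S\mathcal TS$ where $y>0$. A fixed point of $S\mathcal T$ with $y<0$ thus has period two, and near it the two-step map is $(S\mathcal T)^2$.

For $k_r=0$, the origin is a fixed point of $S\mathcal T$. Its Jacobian has the eigenvalues $\pm\exp(-ah)$, $\pm\exp(-bh)$ and $-1$. The implicit function theorem gives a smooth branch $Z(k_r)$ of fixed points. Differentiating $\mathcal T(Z)=S(Z)$ at $k_r=0$, we find
\begin{gather*}
\xi_1'=-\xi_2'=\pi(-I-F_\xi)^{-1}F_v,\\
y'=-(G_\xi\xi_1'+\pi G_v)=\pi H(-1)/r^2 .
\end{gather*}
By Lemma \ref{lem:H}, $y(k_r)<0$ for small $k_r>0$.

It remains to locate the simple eigenvalue near $-1$. At $k_r=0$, its eigenvector is the $y$ axis. Its derivative in $k_r$ therefore depends only on the unperturbed Jacobian and on the derivative of the $y$ column. These involve only first derivatives of $F$ and $G$ at the origin, so we may compute with the linearized $F$ and $G$. For them, the Jacobian preserves the subspace $\xi_2=-\xi_1$, on which $S=-I$. The eigenvalue is then $-z$, where $z$ is the root near $1$ of
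\[
z-1+2k_rH(z)/r^2=0 .
\]
Since $H(1)=h$, the eigenvalue is $-1+2k_rh/r^2+O(k_r^2)$. All eigenvalues thus lie in the open unit disc, and the orbit of period two is exponentially stable. It is $O(k_r)$ away from $Z=0$, and (\ref{eq:inter}) controls the times between samples.
\end{proof}

When the command is updated continuously, as in the theorem of \cite{src}, the local question has an exact answer.

\begin{proposition}
\label{pr:cont}
Consider (\ref{eq:model}), (\ref{eq:gvf}) with $v(t)=k_rBe(t)$ on a connected graph. The formation is locally exponentially stable if and only if
\[
k_r\lambda_n<r^2(2k_er+k_d).
\]
\end{proposition}
\begin{proof}
Modulo rotations, the formation is an equilibrium, and the system is smooth near it. Exponential stability is thus equivalent to a Hurwitz linearization. Diagonalizing $BB^T$ and using (\ref{eq:lin}), we obtain the eigenvalues $-a$, $-b$ and the roots of
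\[
s^3+(a+b)s^2+abs+abk_r\lambda_j/r^2,\qquad 2\le j\le n .
\]
By Routh's criterion, this cubic is Hurwitz if and only if $k_r\lambda_j/r^2<a+b$.
\end{proof}

For example, $n=2$, $r=1$, $k_e=0.1$, $k_d=0.2$ and $k_r=0.3$ satisfy the condition $\pi k_rD<r$ of \cite{src} but violate this one.

\section{Implementation under turn limits and wind}
\label{sec:imp}

\subsection{General trackers}
For a small constant command $v$, the orbit of a tracker persists as an exponentially stable orbit $\Gamma_v$. This orbit and its frequency $\omega(v)$ depend smoothly on $v$, by the implicit function theorem applied to a return map.

\begin{lemma}
\label{lem:long}
If $\omega'(0)<0$, then there is $h_0$ such that, for each $h\ge h_0$, the tracker is $g$-dissipative for some $g>0$.
\end{lemma}
\begin{proof}
In this proof, $c$ and $\gamma>0$ do not depend on $h$, while $\epsilon$ may. The restriction of $\theta$ to $\Gamma_v$ is a diffeomorphism onto $\mathbb S^1$. Composing $\theta$ with a circle diffeomorphism that depends smoothly on $v$, we obtain a phase $\theta_v$ with $\theta_0=\theta$ and $\dot\theta_v=\omega(v)$ on $\Gamma_v$. Near $\Gamma$,
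\[
|\theta_v-\theta|\le c|v|,\qquad |\dot\theta_v-\omega(v)|\le c\operatorname{dist}(q,\Gamma_v).
\]
During one period,
\[
\operatorname{dist}(q(t),\Gamma_{v_k})\le c\exp(-\gamma(t-t_k))(d_k+|v_k|).
\]
For large $h$ and small $\epsilon$, it follows that
\begin{gather*}
|\Delta_k-h(\omega(v_k)-\omega(0))|\le c(d_k+|v_k|),\\
d_{k+1}\le d_k/2+c|v_k| .
\end{gather*}
The second bound gives $\|d\|\le c(d_0+\|v\|)$. The first then gives, for a constant $c_1$ independent of $h$,
\begin{gather*}
\sum_{k<N}v_k\Delta_k\le-\big(h|\omega'(0)|/2-c_1\big)\|v\|^2+c_1d_0^2,\\
\|\Delta\|^2\le c_1(1+h^2)\|v\|^2+c_1d_0^2 .
\end{gather*}
If $h|\omega'(0)|/2\ge c_1+2$, then (\ref{eq:diss}) holds with $\mu=1$ and $g=2/(c_1(1+h^2))$.
\end{proof}

\subsection{Every initial state under a turn limit}
Suppose that the turn rate must satisfy $|u|\le\bar u$. Flying the circle requires $\bar u\ge1/r$, and we assume $\bar u>1/r$. Choose $\ell\in(0,r)$ and a smooth function $\varphi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[\ell/2,\infty)$. With $o=p+r\,m(\psi+\pi/2)$ and $k_t=(\bar u-1/r)/2$, set
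\begin{equation}
u=\frac1r+k_t\tanh\frac{p^Tm(\psi)}{r}-\varphi(|o|)\frac v{r^2}.
\label{eq:bounded}
\end{equation}
For $v=0$, this is a saturated law of the type used in \cite{sep07,elh08} to steer the turning center $o$.

\begin{theorem}
\label{th:global}
There is $h_0$ such that, for each $h\ge h_0$, there are $g,\bar v>0$, independent of $n$ and $\mathcal G$, with the following property. Consider (\ref{eq:model}), (\ref{eq:bounded}) and (\ref{eq:law}), under (A) or (B) and (\ref{eq:gain}). From every initial state in $X^n$, the errors $e$ and $d$ converge to zero exponentially. Moreover, for arbitrary commands bounded by $\bar v$, each aircraft satisfies $|u|\le\bar u$ and $|p(t)|\le r+\max\{|o(0)|,\ell\}$, and after a finite time it stays in the annulus $|\rho-r|\le\ell$.
\end{theorem}
\begin{proof}
Taking $\bar v\le k_tr^2$ ensures $|u|\le\bar u$. We have $\dot o=(1-ru)m$, $p^Tm=o^Tm$ and $\Gamma=\{o=0\}$. Wherever $\varphi(|o|)v=0$,
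\[
\frac{d}{dt}\frac{|o|^2}2=-rk_t\,(o^Tm)\tanh\frac{o^Tm}r\le0 .
\]
If $v=0$ and $o^Tm\equiv0$, then $o$ is constant while $m$ rotates, so $o=0$. LaSalle's principle gives $\Omega=X$. The linearization at $\Gamma$ is $\ddot x+k_t\dot x+x/r^2=v/r^2$. Hence (\ref{eq:bounded}) defines a tracker with $\omega'(0)=-1/r^2$, and Lemma \ref{lem:long} provides $h_0$ and $g$.

Let $K=\{|o|\le\ell\}$, a compact set on which $|\rho-r|\le\ell$. The commands have no effect where $|o|\ge\ell/2$. Therefore $|o(t)|\le\max\{|o(0)|,\ell\}$, and every aircraft enters $K$ in finite time and stays there. Now apply Theorem \ref{th:main} from the first sampling instant at which all the aircraft are in $K$.
\end{proof}

\subsection{Closed paths in wind}
\begin{theorem}
\label{th:wind}
Replace the first equation of (\ref{eq:model}) by $\dot p=m(\psi)+\varpi$, with a known constant wind $|\varpi|<1$. For every smooth regular simple closed curve, there is a tracker whose orbit $\Gamma$ follows the curve and whose phase depends only on $p$, with the following property. For each sufficiently large $h$, there is $g>0$ for which the conclusions of Theorem \ref{th:main} hold. In particular, they hold with $K$ a compact neighborhood of $\Gamma$, which allows all initial phases.
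\end{theorem}
\begin{proof}
The course $\phi=\arg\dot p$ satisfies $d\phi/d\psi=(1+\varpi^Tm)/|\dot p|^2>0$. So the course rate can be assigned freely, and the ground speed is a smooth positive function $U(\phi)$. Orient the curve counterclockwise. Near it, let $x$ be the outward signed distance, let $\vartheta$ be the tangent angle at the nearest point, and put $\alpha=\vartheta-\phi$. Then $\dot x=U\sin\alpha$, and we steer so that $\dot\alpha=-U(\alpha+x-v)$.

With the distance flown as time, the linearization is $x''+x'+x=v$. Hence this is a tracker, and $\Gamma_v$ follows the parallel curve $x=v$. For the phase, we take $\omega$ times the flight time along the curve from a base point to the point nearest to $p$. If $\varkappa=d\vartheta/ds$ is the curvature, the lap time on $\Gamma_v$ is
\[
\oint\frac{1+v\varkappa}{U(\vartheta)}\,ds=\frac{2\pi}{\omega}+v\int_0^{2\pi}\frac{d\vartheta}{U(\vartheta)},
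\]
because the tangent of a simple closed curve turns exactly once. Thus $\omega'(0)<0$, and Lemma \ref{lem:long} applies.
\end{proof}

Here a formation prescribes separations in flight time. The curve need not be convex, and no turn limit is imposed.

\section{Conclusions}
With small sampled commands, radius modulation brings constant-speed aircraft into formation from all initial phases, and no assumption of instantaneous tracking is needed. For the guidance law of \cite{src}, this holds on every tree when the period exceeds the positive zero $h^*$ of (\ref{eq:Phi}), and it fails for two aircraft when the period is shorter. Saturated errors with generic weights remove the restriction to trees. For long periods, a bounded steering law removes all restrictions on the initial state.

The quantities $h^*$ and $g^*$ are explicit, but we have not computed $\bar v$ or $h_0$, and we report no flight tests. The case $h=h^*$, asynchronous sampling, and almost global convergence of the continuously updated law remain open.

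\end{document}
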